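\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newcommand{\GEM}{\mathsf{GEM}}
\newcommand{\dbeta}{\mathsf{beta}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CP}{\mathcal{P}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\begin{document}

\title{Infinite cycles of size-biased permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the size-biased permutation of positive probabilities $p_1\ge p_2\ge\cdots$ has infinite cycles if and only if
$\int_1^\infty dt/(tV(t))<\infty$, where $V(t)$ is the mean number of singletons in a sample of Poisson$(t)$ size. The same test
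applies to the permutation relating the orders in which two independent samples discover the values. For the GEM$(\alpha,\theta)$
distribution infinite cycles are present exactly when $\alpha>0$, that is, when the sample maximum is eventually unique.
\end{abstract}

\section{Introduction}

Consider a probability distribution $p=(p_1,p_2,\dots)$ with all $p_i>0$, and an infinite sample $X_1,X_2,\dots$ of independent
random variables with this distribution. Every positive integer shows up sooner or later. So the list $\sigma(1),\sigma(2),\dots$ of
distinct sample values, in the order of their appearance, is a random bijection of the positive integers. This is the
\textit{size-biased permutation} generated by $p$. Its finite version is also known as the Luce model, or the stationary state of the
Tsetlin library \cite{BCD,CDK}. The rearranged sequence $(p_{\sigma(k)})$ has been studied in great detail, see, e.g., \cite{CSP}.
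Much less is known about the cycles of $\sigma$, that is its orbits, which may be finite or infinite.

Pitman and Tang \cite{PT} single out the finiteness of all orbits as the basic question about a random permutation of an infinite set.
They answer it affirmatively when $p$ is geometric, and when $p$ is drawn from $\GEM(\theta)$ or from certain other stick-breaking
schemes with independent identically distributed factors; see also \cite{Cristali}. In these cases $\sigma$ maps $\{1,\dots,n\}$ onto
itself for infinitely many $n$. This approach gives no information when there are only finitely many such $n$, and we know of no earlier
result producing an infinite cycle for a decreasing $p$.

The cycles of $\sigma$ depend on how the values are numbered, and when the values stand for species the numbering is arbitrary. In their
study of sample maxima Pitman and Yakubovich \cite{PY} remove this arbitrariness by numbering the species in the order $\rho$ of their
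discovery by a second, independent sample. With this numbering the size-biased permutation becomes
\begin{equation}\label{eq:Pi}
\Pi=\rho^{-1}\circ\sigma,\qquad\text{where $\rho$ is an independent copy of $\sigma$.}
\end{equation}
The distribution of $\Pi$ does not depend on the order of the $p_i$. Our main result, proved in Sections~\ref{sec:conv}
and~\ref{sec:div}, decides whether $\Pi$ has infinite cycles for every $p$, and whether $\sigma$ has them for every non-increasing $p$.
The answer is given in terms of
\begin{equation}\label{eq:V}
V(t)=\sum_{i=1}^\infty tp_i\,\re^{-tp_i},\qquad t>0,
\end{equation}
the mean number of species seen exactly once in a sample of Poisson$(t)$ size \cite{GHP}.

\begin{thm}\label{thm:main}
Let $p$ be a probability distribution on the positive integers with all $p_i>0$.
\begin{itemize}
\item[\textup{(i)}] If
\begin{equation}\label{eq:test}
\int_1^\infty\frac{dt}{t\,V(t)}<\infty,
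\end{equation}
then almost surely both $\sigma$ and $\Pi$ have infinitely many infinite cycles.
\item[\textup{(ii)}] If the integral diverges, then almost surely all cycles of\/ $\Pi$ are finite. If in addition
$p_1\ge p_2\ge\cdots$, then almost surely all cycles of $\sigma$ are finite.
\end{itemize}
\end{thm}

No regularity of the sequence $(p_i)$ is required. Some condition on the order is necessary for the last claim, as explained at the end
of Section~\ref{sec:div}.

For $p_k$ proportional to $\exp(-k^\beta)$, $0<\beta<1$, the theorem gives infinite cycles exactly when $\beta<1/2$. Heuristically, this
is the range in which $\sigma$ moves the point $k$ by much more than $\sqrt k$. The same square root appears in the theorem of Gladkich
and Peled \cite{GP} on long cycles of Mallows permutations, whose proof rests on an exact sampling algorithm for that model. Our main
tool is to interchange the discovery times of two species and to count the ways in which this can be undone. This is a form of the
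switching method of combinatorics \cite{McKay}. Related local modifications have been used to control the cycles of one-dimensional
spatial permutations in \cite{BR,DH}.

The test \eqref{eq:test} is closely related to a question about sample maxima. By a theorem of Qi \cite{Qi}, the maximum of
$X_1,\dots,X_n$ is almost surely (a.s.)\ attained only once for all large $n$ if and only if the discrete hazard rates
\begin{equation}\label{eq:hazard}
h_j=\frac{p_j}{p_j+p_{j+1}+\cdots},\qquad j=1,2,\dots,
\end{equation}
are square summable. In Section~\ref{sec:ties} we show that this condition always forces infinite cycles. For frequencies in decreasing
or size-biased order the converse holds under a doubling condition, and an example shows that it fails for some decreasing $p$.
We also deduce that the size-biased permutation generated by $\GEM(\alpha,\theta)$ has infinite cycles if and only if $\alpha>0$.
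This is the same dichotomy as was found in \cite{PY} for ties at the maximum.

We write $\BN=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. The cardinality of a set $A$ is $|A|$ and its indicator is $\mathbf 1_A$.
Elements of $\BN$ are called species, and $p_i$ is the frequency of species $i$. In Sections~\ref{sec:conv} and~\ref{sec:div} the
letters $c$ and $C$ denote positive absolute constants, whose values may change from one occurrence to the next.

\section{Exponential clocks and switchings}\label{sec:clocks}

We use the standard construction of $\sigma$ from exponential variables, see, e.g., \cite{Gnedin}. Let $T_1,T_2,\dots$ be independent,
with $T_i$ exponential of rate $p_i$. We call $T_i$ the \textit{clock} of species $i$. Since $\sum_i\BP[T_i\le t]\le t$, the clocks can
a.s.\ be arranged in a strictly increasing sequence, and we define $\sigma$ by $T_{\sigma(1)}<T_{\sigma(2)}<\cdots$. We say that
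$\sigma$ draws the species $\sigma(k)$ at step $k$. Given the previous draws, $\sigma(k)$ is chosen among the remaining species with
probabilities proportional to their frequencies. Put
\[
m(t)=\frac{V(t)}{t}=\sum_ip_i\re^{-tp_i},\qquad \mu(u)=\sum_{i:\,p_i\le u}p_i,\qquad J(s)=\int_s^\infty\frac{dt}{tV(t)}\,.
\]
The function $m$ decreases, so for $s>0$ and $\Lambda>1$
\begin{equation}\label{eq:sumint}
\int_s^{2s}\frac{dt}{tV(t)}\ge\frac1{2V(s)}\,,\qquad \int_s^{\Lambda s}\frac{dt}{tV(t)}\le\frac{\Lambda}{V(\Lambda s)}\,.
\end{equation}

To treat $\sigma$ and $\Pi$ together, let $\rho$ be either a fixed permutation of $\BN$, or the size-biased permutation generated by an
independent copy $(S_i)$ of the clocks $(T_i)$. Define
\begin{equation}\label{eq:pi}
\pi=\sigma\circ\rho^{-1}.
\end{equation}
We picture $\pi$ as the collection of arrows $\rho(k)\to\sigma(k)$, $k\in\BN$. If $\rho$ is the identity then $\pi=\sigma$. If $\rho$ is
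size-biased then $\pi$ is conjugate to $\Pi$, so they have the same cycle lengths. The cycle of $\pi$ containing a species $b$ is
denoted $\Gamma_b$.

To \textit{switch} two distinct species $x$ and $y$ means to interchange the values of $T_x$ and $T_y$. This replaces $\pi$ by
$(x\,y)\circ\pi$: the arrow which pointed to $x$ now points to $y$, and vice versa. If $x$ and $y$ lie on the same cycle, it splits into
a cycle through $x$ and a cycle through $y$, at least one of which is finite. If they lie on two different infinite cycles, these become
two other infinite cycles. In the remaining case their cycles merge.

\begin{lemma}\label{lem:01}
The number of infinite cycles of $\pi$ is a.s.\ constant.
\end{lemma}

\begin{proof}
By the above description, composition with a transposition preserves the number of infinite cycles. Changing finitely many clocks
changes $\sigma(k)$ and $\rho(k)$ for only finitely many $k$, so it amounts to composing $\pi$ with finitely many transpositions. Hence
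Kolmogorov's zero--one law applies.
\end{proof}

\begin{lemma}\label{lem:switch}
Let $A$ and $B$ be events, and let $\kappa,f>0$. Suppose that to each outcome in $A$ there is measurably assigned a set $\CP$ of ordered
pairs $(x,y)$ of distinct species, such that
\[
|p_x-p_y|\,|T_x-T_y|\le\kappa
\]
and switching $x$ and $y$ produces an outcome in $B$. Suppose also that no outcome is produced in this way by more than $f$ different
pairs. Then
\[
\BE\bigl[|\CP|\,\mathbf 1_A\bigr]\le \re^{\kappa}f\,\BP[B].
\]
If $\rho$ is size-biased, the same holds for interchanges of the clocks $S_i$.
\end{lemma}

\begin{proof}
Let $A_{xy}=A\cap\{(x,y)\in\CP\}$, and let $A'_{xy}$ be its image under the switching of $x$ and $y$. Comparing the joint density of
$(T_x,T_y)$ at a point and at its reflection, we get
\[
\BP[A'_{xy}]=\BE\bigl[\re^{(p_x-p_y)(T_x-T_y)}\mathbf 1_{A_{xy}}\bigr]\ge\re^{-\kappa}\,\BP[A_{xy}].
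\]
Now sum over all pairs and use $\sum_{x,y}\mathbf 1_{A'_{xy}}\le f\mathbf 1_B$.
\end{proof}

\section{Cycles in the convergent case}\label{sec:conv}

In this section we prove part (i) of Theorem~\ref{thm:main}. Here $\rho$ is an arbitrary fixed permutation and the $p_i$ are in
arbitrary order. The idea is that a finite cycle can be merged with the cycle of any species it misses, so it is unlikely to miss a large
set of species. We apply this to a sequence of sets with smaller and smaller frequencies. For $w>0$ and an interval $I$ let
\[
Z(w,I)=\{i:\ p_i\le w,\ T_i\in I\},\qquad z(w,I)=\BE|Z(w,I)|.
\]

\begin{lemma}\label{lem:spread}
Let $b\in\BN$ and $w>0$.
\begin{itemize}
\item[\textup{(a)}] If $I$ and $I'$ are adjacent intervals of length at most $1/w$, then
\[
\BP\bigl[\Gamma_b\text{ is finite, meets }Z(w,I)\text{ and misses }Z(w,I')\bigr]\le\frac{20}{z(w,I')}\,.
\]
\item[\textup{(b)}] If $0<w'\le w$ and an interval $I$ is partitioned into intervals $I_1,\dots,I_r$ of length at most $1/w$, then
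\[
\BP\bigl[\Gamma_b\text{ is finite, meets every }Z(w,I_j)\text{ and misses }Z(w',I)\bigr]\le\frac{20}{z(w',I)}\,.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Call $\pi(b),\pi^2(b),\dots$ the forward sequence and $b,\pi^{-1}(b),\pi^{-2}(b),\dots$ the backward sequence. Suppose that $\Gamma_b$ is
finite and that we switch some $x\in\Gamma_b$ with some $y\notin\Gamma_b$. Then the forward sequence is unchanged before the first
occurrence of $x$, and this occurrence is replaced by $y$. The backward sequence is unchanged up to and including the first occurrence
of $x$.

Let $A$ be the event in (a). On $A$ let $x$ be the first term of the forward sequence lying in $Z(w,I)$, and let $\CP$ consist of the
pairs $(x,y)$ with $y\in Z(w,I')$. In the outcome produced by the switching, $y$ is the first term of the forward sequence lying in
$Z(w,I)$, and $x$ is the first term of the backward sequence lying in $Z(w,I')$. So the new outcome determines the pair.

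Let now $A$ be the event in (b). For each $y\in Z(w',I)$ find $j$ with $T_y\in I_j$, and pair $y$ with the first term $x$ of the backward
sequence lying in $Z(w,I_j)$. After the switching both clocks are still in $I_j$. In the new outcome $y$ is the first term of the forward
sequence lying in $Z(w',I)$, its clock determines $j$, and $x$ is the first term of the backward sequence lying in $Z(w,I_j)$. Again the
pair is determined.

In both cases Lemma~\ref{lem:switch} applies with $\kappa=2$ and $f=1$. It gives $\BE[|Z|\mathbf 1_A]\le\re^2$, where $Z$ is the set
missed by $\Gamma_b$. Since $|Z|$ is a sum of independent indicators, its variance does not exceed its mean $z$. By Chebyshev's
inequality
\[
\BP[A]\le\BP\bigl[|Z|<z/2\bigr]+\frac2z\,\BE\bigl[|Z|\mathbf 1_A\bigr]\le\frac{4+2\re^2}{z}\le\frac{20}{z}\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:finite}
If \eqref{eq:test} holds, then $\BP[\Gamma_b\text{ is finite}]\le C\,J(1/p_b)^{1/3}$ for every $b\in\BN$.
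\end{lemma}

\begin{proof}
We first choose a range of frequencies suited to a given time $t$. The function $u\mapsto\mu(u)\re^{-2ut}$ on $[0,\infty)$ is upper
semicontinuous and vanishes at infinity. So it attains its maximum $g(t)>0$ at some point $u(t)$. For $t<t'$, multiplying the
inequalities which express the optimality of $u(t)$ and of $u(t')$ gives $u(t)\ge u(t')$. Also $u(t)\to0$ as $t\to\infty$, because
$\mu(\delta/2)\re^{-\delta t}>\re^{-2\delta t}$ for each $\delta>0$ and all large $t$. Finally,
\begin{equation}\label{eq:mg}
m(4t)=\int_0^\infty4t\,\re^{-4tu}\mu(u)\,du\le g(t)\int_0^\infty4t\,\re^{-2tu}\,du=2g(t).
\end{equation}

Fix $a\ge1$, and for $n\ge0$ put
\[
t_n=\frac{2^na}{p_b},\qquad w_n=u(t_n)+\frac a{t_n},\qquad \lambda_n=w_nt_n,\qquad
\varepsilon_n=\frac{\re^{2\lambda_n}}{t_n\mu(w_n)}\,.
\]
Then $w_n$ decreases to $0$, $w_0\ge p_b$ and $\lambda_n\ge1$. By \eqref{eq:mg} and \eqref{eq:sumint},
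\begin{equation}\label{eq:eps}
\sum_{n\ge0}\varepsilon_n\le\sum_{n\ge0}\frac{\re^{2a}}{t_ng(t_n)}\le\sum_{n\ge0}\frac{8\re^{2a}}{V(4t_n)}\le16\,\re^{2a}J(1/p_b).
\end{equation}

Let $A_n$ be the event that $\Gamma_b$ is finite and meets $Z(w_n,[0,t_n))$. Divide $[0,t_n)$ into
$r=\lceil\lambda_n\rceil\le2\lambda_n$ equal intervals $I_1,\dots,I_r$. Their length is at most $1/w_n$, and
\[
z(w_n,I_j)\ge\frac{t_n}{r}\,\mu(w_n)\re^{-\lambda_n},\qquad
z(w_{n+1},[0,t_n))\ge t_n\,\mu(w_{n+1})\re^{-\lambda_{n+1}}.
\]
On $A_n\setminus A_{n+1}$ there are two possibilities. Either $\Gamma_b$ meets some but not all of the sets $Z(w_n,I_j)$, and then the
event of Lemma~\ref{lem:spread}(a) occurs for one of at most $2r$ ordered pairs of adjacent intervals. Or it meets all of them, and then
the event of Lemma~\ref{lem:spread}(b) occurs with $w'=w_{n+1}$. Since $\lambda_n^2\le\re^{\lambda_n}$, we obtain
\[
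\BP[A_n\setminus A_{n+1}]\le160\,\varepsilon_n+40\,\varepsilon_{n+1}.
\]
If $\Gamma_b$ is finite and $T_b<t_0$, then $A_0$ occurs, while $A_n$ fails for large $n$ because $w_n\to0$. Hence by \eqref{eq:eps}
\[
\BP[\Gamma_b\text{ is finite}]\le\re^{-a}+C\re^{2a}J(1/p_b).
\]
If $J(1/p_b)\le\re^{-3}$, take $a=-\frac13\log J(1/p_b)$. Otherwise the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
By conditioning on $\rho$, it is enough to show that $\pi$ has infinitely many infinite cycles a.s.\ for each fixed $\rho$. Let
$U_j=\{i:2^{-j-1}<p_i\le2^{-j}\}$. The sizes of these finite sets are unbounded, since otherwise $V$ would be bounded, contrary to
\eqref{eq:test}.

Let $x,y\in U_j$ be distinct. If they lie on the same cycle, then after switching them one of them lies on a finite cycle. Apply
Lemma~\ref{lem:switch} with this single pair, on the event that they share a cycle and $T_x,T_y\le2^{j+1}a$. Together with
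Lemma~\ref{lem:finite} this gives, for every $a>0$,
\[
\BP[\Gamma_x=\Gamma_y]\le2\re^{-a}+C\re^{a}J(2^j)^{1/3}.
\]
So both $\BP[\Gamma_x=\Gamma_y]$ and $\BP[\Gamma_x\text{ is finite}]$ tend to $0$ as $j\to\infty$, uniformly over distinct
$x,y\in U_j$. Given $r$, choose $r$ species from $U_j$ along a sequence $j\to\infty$ with $|U_j|\ge r$. With probability tending to $1$
they lie on $r$ different infinite cycles. Thus there are a.s.\ at least $r$ infinite cycles, for every $r$.
\end{proof}

\section{Cycles in the divergent case}\label{sec:div}

In this section we prove part (ii) of Theorem~\ref{thm:main}. We suppose that $p_1\ge p_2\ge\cdots$, which is no restriction for $\Pi$,
and that $\rho$ is either the identity or size-biased. We shall show that a long cycle can be closed by one switching, and that this
switching can be undone in only about $V(t)$ ways. The count comes from the following bound on the number of arrows crossing a cut. Let
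$N(t)=|\{i:p_i>1/t\}|$ and
\[
D_T(t)=|\{i\le N(t):T_i>t\}|+|\{i>N(t):T_i\le t\}|.
\]
Put $D(t)=D_T(t)$ if $\rho$ is the identity. If $\rho$ is size-biased put $D(t)=D_T(t)+D_S(t)$, where $D_S$ is defined in the same way
from the clocks $S_i$.

\begin{lemma}\label{lem:cut}
At most $D(t)$ arrows of $\pi$ enter the set $[N(t)]$, and the same number leave it. Moreover,
\[
\BE D(t)\le2\re V(t),\qquad \BP[D(t)=0]\ge\exp(-4\re V(t)).
\]
\end{lemma}

\begin{proof}
Write $N=N(t)$. Since $\pi$ is a bijection, the numbers of entering and leaving arrows are equal. If $\rho(k)\le N<\sigma(k)$, then
either $k\le N<\sigma(k)$ or $\rho(k)\le N<k$. Now
\[
|\{k:k\le N<\sigma(k)\}|=|\{k:\sigma(k)\le N<k\}|\le D_T(t).
\]
Indeed, if at least $N$ clocks do not exceed $t$, then $T_{\sigma(k)}\le t$ for all $k$ in the first set, and otherwise
$T_{\sigma(k)}>t$ for all $k$ in the second set. The corresponding number for $\rho$ is zero or at most $D_S(t)$, which proves the first
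claim.

The variable $D(t)$ is a sum of independent indicators. An indicator belonging to species $i$ has mean $q\le\re\,tp_i\re^{-tp_i}$, and
also $q\le1-\re^{-1}$, so that $1-q\ge\re^{-2q}$. Both estimates follow.
\end{proof}

We close the cycle only at times near which $V$ behaves well. Fix
\[
\Lambda=10^8,\qquad K=100,\qquad\gamma=10^{-3},
\]
and a constant $Q\ge\Lambda$ with $\Lambda\re^{-(Q-1)/\Lambda}\le\gamma/8$. Call $t$ \textit{regular} if
\begin{equation}\label{eq:regular}
V(t/\Lambda)\le\Lambda^{1/2}V(t)\qquad\text{and}\qquad V(\Lambda t)\le\Lambda^{1/2}V(t).
\end{equation}
Given $t$, call a species $i$ \textit{heavy} if $tp_i>K$, \textit{medium} if $1/\Lambda<tp_i\le K$, and \textit{light} otherwise. Let
$\CH$ and $\CM$ be the sets of heavy and of medium species.

Fix a species $b$ and let $t$ be so large that $b\in\CH$. If $\Gamma_b\not\subset\CH$, let $y^+$ be the first term of
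$\pi(b),\pi^2(b),\dots$ outside $\CH$, and $y^-$ the first term of $\pi^{-1}(b),\pi^{-2}(b),\dots$ outside $\CH$. Define the event
\[
E_t=\bigl\{\Gamma_b\not\subset\CH,\ \ y^-\in\CM,\ \ T_{y^-}\le Qt,\ \ T_{y^+}\le Qt\bigr\}.
\]

\begin{lemma}\label{lem:ends}
Suppose that $V(t)\to\infty$ as $t\to\infty$. Then, as $t\to\infty$ through regular values,
\[
\BP[E_t]\ge c\,\BP[\Gamma_b\text{ is infinite}]-o(1).
\]
\end{lemma}

\begin{proof}
Write $V=V(t)$ and $\xi_i=tp_i$, so that $\sum_i\xi_i\re^{-\xi_i}=V$. We first show that there are many medium species. By
\eqref{eq:regular},
\begin{equation}\label{eq:tails}
\sum_i\xi_i\re^{-\xi_i/2}\le\Lambda V(t/\Lambda)\le\Lambda^{3/2}V,\qquad
\sum_{i\text{ light}}\xi_i\le\frac{\re V(\Lambda t)}{\Lambda}\le\gamma V.
\end{equation}
So the heavy species contribute at most $\re^{-K/2}\Lambda^{3/2}V\le V/4$ to the sum defining $V$, and the light ones at most
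$\gamma V$. Hence
\begin{equation}\label{eq:medium}
|\CM|\ge\sum_{i\in\CM}\re^{-\xi_i}\ge\frac{V}{2K}=5\gamma V.
\end{equation}
Let $\CH\cup\CM=[N]$, and put $d=\lfloor\gamma V/2\rfloor$ and $k_j=N-(4-j)d$ for $j=0,1,2,3$. Then
$k_0\ge N-2\gamma V\ge|\CH|$.

Let $G$ be the event that the following properties hold for the clocks $T_i$, and also for the clocks $S_i$ if $\rho$ is size-biased:
\begin{itemize}
\item[(G1)] fewer than $k_0$ clocks are at most $t$, and at least $k_3$ clocks are at most $Qt$;
\item[(G2)] the species whose clocks exceed $t$ have total frequency at most $2V/t$;
\item[(G3)] at least $cV$ medium species have clocks exceeding $Qt$, and at most $CV$ species outside $\CH$ have clocks at most $Qt$.
\end{itemize}
If $\rho$ is size-biased we require in addition that
\begin{itemize}
\item[(G4)] at least $cV$ medium species $i$ have both $S_i\le Qt$ and $T_i\le Qt$.
\end{itemize}
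For suitable $c$ and $C$, Chebyshev's inequality gives $\BP[G]\to1$. Indeed, by \eqref{eq:tails} and \eqref{eq:medium} the number of
clocks not exceeding $t$ has mean at most $N-4\gamma V$, and its variance is at most $V$. The number of $i\le N$ with $T_i>Qt$ has mean
and variance at most
\[
\sum_{i\le N}\re^{-Q\xi_i}\le\re^{-(Q-1)/\Lambda}\Lambda V\le\gamma V/8 ,
\]
so it is at most $d$ with probability tending to $1$. This gives (G1). The total frequency in (G2) has mean $V/t$ and variance at most
$t^{-2}\sum_i\xi_i^2\re^{-\xi_i}\le t^{-2}\Lambda^{3/2}V$. The counts in (G3) and (G4) are sums of independent indicators. Their means
are, respectively, at least $\re^{-QK}|\CM|$, at most $Q\sum_{i\notin\CH}\xi_i\le Q\re^KV$, and at least
$(1-\re^{-Q/\Lambda})^2|\CM|$.

We now reveal the arrows $\rho(k)\to\sigma(k)$ one at a time and follow the two ends of the revealed path through $b$, in the spirit of
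the exposure of open arcs in \cite{GP}. Let $\mathcal F_k$ be generated by the first $k$ arrows. Given $\mathcal F_{k-1}$, the draws
$\rho(k)$ and $\sigma(k)$ are independent. Call step $k$ \textit{good} if the species not drawn by $\sigma$ before this step have total
frequency at most $2V/t$ and include at least $cV$ medium ones, with $c$ as in (G3), and if the same is true of $\rho$ when it is
size-biased. This event belongs to $\mathcal F_{k-1}$, and on $G$ all steps $k\in(k_0,k_3]$ are good.

At a good step $\sigma$ draws any given remaining species of $[N]$ with conditional probability at least $1/(2\Lambda V)$. So it draws a
medium species with conditional probability at least $c$. Further, let $j\in\{1,2,3\}$ and let $v\in[N]$ be an
$\mathcal F_{k_{j-1}}$-measurable species not drawn by $\sigma$ in the first $k_{j-1}$ steps. Given $\mathcal F_{k_{j-1}}$, the
probability that all steps in $(k_{j-1},k_j]$ are good and none of them draws $v$ is at most $(1-1/(2\Lambda V))^d\le1-c$. Therefore
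\begin{equation}\label{eq:phase}
\BP\bigl[\sigma\text{ draws $v$ at a good step in }(k_{j-1},k_j]\bigm|\mathcal F_{k_{j-1}}\bigr]
\ge c-\BP\bigl[G^{\mathrm c}\bigm|\mathcal F_{k_{j-1}}\bigr].
\end{equation}
The same statements hold for $\rho$ if it is size-biased. If $\rho$ is the identity, then $\rho(k)$ is medium for all
$k\in(k_0,k_3]$.

Let $A_0$ be the event that the first $k_0$ arrows contain no cycle through $b$ lying in $\CH$. Clearly
$\BP[A_0]\ge\BP[\Gamma_b\text{ is infinite}]$. Let $A_1$ be the event that $y^+$ exists and the path from $b$ to $y^+$ is revealed by step
$k_1$. Let $A_2\subset A_1$ be the event that also the path from $y^-$ to $b$ is revealed by step $k_2$.

On $A_0$ follow the first $k_0$ arrows forward from $b$. Either we reach $y^+$, or we stop at a heavy species $v$ not yet drawn by
$\rho$. The latter is impossible if $\rho$ is the identity, because $k_0\ge|\CH|$. If $\rho$ is size-biased, then $A_1$ occurs provided
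that at some good step in $(k_0,k_1]$ the permutation $\rho$ draws $v$ and $\sigma$ draws a medium species. By \eqref{eq:phase} for
$\rho$ and the conditional independence of the two draws, $\BP[A_1]\ge c\,\BP[A_0]-o(1)$.

On $A_1$ follow the first $k_1$ arrows backward from $b$. Either we reach $y^-$, or we stop at a heavy species $v$ not yet drawn by
$\sigma$. In the latter case $A_2$ occurs provided that at some good step in $(k_1,k_2]$ the permutation $\sigma$ draws $v$ and $\rho$
draws a medium species. So $\BP[A_2]\ge c\,\BP[A_1]-o(1)$. On $A_2\cap G$ we have $T_{y^+}\le Qt$ by (G1), and it remains to deal with
$y^-$.

Suppose that $\rho$ is the identity. On $A_2$ we have $y^-\le k_2\le N$, so $y^-$ is medium. If $\sigma$ has not drawn it by step $k_2$,
apply \eqref{eq:phase} with $j=3$ and $v=y^-$. On $G$ every species drawn by step $k_3$ has its clock at most $Qt$. Hence
$\BP[E_t]\ge c\,\BP[A_2]-o(1)$.

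Suppose that $\rho$ is size-biased. On $A_2\cap G$ we have $S_{y^-}\le Qt$. Let $\CP$ consist of the pairs $(y^-,z)$, where $z\ne y^-$ is
one of the species counted in (G4). Interchanging $S_{y^-}$ and $S_z$ changes neither the clocks $T_i$ nor the arrows issuing from heavy
species. So $y^+$ stays the same, $z$ becomes the new $y^-$, and the new outcome is in $E_t$. This outcome determines $z$. The old $y^-$
belongs to the set $\{i\notin\CH:S_i\le Qt\}$, which is not changed by the interchange and has at most $CV$ elements by (G3).
Lemma~\ref{lem:switch} with $\kappa=KQ$ gives
\[
(cV-1)\,\BP[A_2\cap G]\le\re^{KQ}\,CV\,\BP[E_t].
\]
Again $\BP[E_t]\ge c\,\BP[A_2]-o(1)$, which completes the proof.
\end{proof}

In the next lemma the time $t'$ may be much larger than $t$. This allows us to use the smallest values of $V$, which need not occur at
regular times.

\begin{lemma}\label{lem:close}
Let $t'\ge Qt$ and $V(t')\ge1$. Let $B$ be the event that $\Gamma_b$ is finite and its smallest frequency lies in $(1/t',K/t]$. Then
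\[
\BP[B]\ge c\,\frac{\BP[E_t]^2}{V(t')}\,.
\]
\end{lemma}

\begin{proof}
Put $N'=N(t')$ and $Z=\{i\notin\CH:T_i\le Qt\}$. Then $\CH\cup\CM\subset[N']$, and $B$ is the event that $\Gamma_b$ is contained in
$[N']$ but not in $\CH$. For $f\ge1$ let
\[
A=(E_t\setminus B)\cap\{D(t')\le f\}.
\]
On $A$ the cycle $\Gamma_b$ is not contained in $[N']$. Consider the segment
\begin{equation}\label{eq:segment}
b,\ \pi^{-1}(b),\ \dots,\ \pi^{-\ell}(b)
\end{equation}
of the backward sequence which precedes its first exit from $[N']$. It contains $y^-\in Z$. Let $x$ be the last term of
\eqref{eq:segment} lying in $Z$, and let $y=y^+\in Z$. The species $y$ does not occur in \eqref{eq:segment}, for otherwise the path from
$b$ to $y$ and the path from $y$ to $b$ would form a cycle inside $[N']$.

Switch $x$ and $y$. The new cycle of $b$ runs through the heavy species which used to precede $y$, then goes to $x$, and returns to $b$
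along \eqref{eq:segment}. So the new outcome is in $B$. It determines $x$ as the first species after $b$ on this cycle which is not heavy.

Next we count the possibilities for $y$. Both switched clocks are at most $Qt\le t'$, so the switching changes neither $Z$ nor $D(t')$.
If $y>N'$, then $y$ is one of the at most $D(t')$ species $i>N'$ with $T_i\le t'$. Suppose that $y\le N'$. Going backward from $y$ in the
new permutation, we pass through the terms of \eqref{eq:segment} which come after $x$, if there are any, and then leave $[N']$. None of
these terms is in $Z$. Hence $y$ is found by starting with some arrow entering $[N']$ and following the new permutation to the first
element of $Z$. By Lemma~\ref{lem:cut} there are at most $D(t')$ such arrows.

Thus at most $2f$ pairs produce any given outcome, and Lemma~\ref{lem:switch} gives $\BP[A]\le2f\re^{KQ}\,\BP[B]$. By Markov's
inequality and Lemma~\ref{lem:cut},
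\[
\BP[E_t]\le\frac{2\re V(t')}{f}+\bigl(1+2f\re^{KQ}\bigr)\BP[B].
\]
We may assume that $\BP[E_t]>0$, and take $f=4\re V(t')/\BP[E_t]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Suppose first that $V$ is bounded along some sequence $t_j\to\infty$. By Lemma~\ref{lem:cut}, with positive probability $D(t_j)=0$ for
infinitely many $j$. On this event $\pi$ preserves arbitrarily large sets $[N]$, so all its cycles are finite. By Lemma~\ref{lem:01} they
are then finite a.s.

Suppose now that $V(t)\to\infty$, and put $V_n=V(\Lambda^n)$. By \eqref{eq:sumint}, divergence of the integral gives
$\sum_n1/V_n=\infty$. Call an index $n\ge1$ \textit{falling} if $V_{n-1}>\Lambda^{1/2}V_n$, \textit{rising} if
$V_{n+1}>\Lambda^{1/2}V_n$, and \textit{regular} if it is neither, that is if $\Lambda^n$ is regular. The successor of a rising index is
not falling. So a run of consecutive irregular indices consists of some falling indices followed by some rising ones. Along the first
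part $1/V_n$ increases geometrically, and along the second it decreases geometrically. An infinite run would give either $V_n\to0$ or
$\sum_n1/V_n<\infty$, so every run is finite. The sum of $1/V_n$ over a run is at most four times its largest term.

Let $r_1<r_2<\cdots$ be the regular indices, and let $n_i$ minimize $V_n$ over $r_i\le n<r_{i+1}$. By the above,
\begin{equation}\label{eq:diverge}
\sum_i\frac1{V_{n_i}}\ge\frac15\sum_{n\ge r_1}\frac1{V_n}=\infty .
\end{equation}
Assume that $\eta=\BP[\Gamma_b\text{ is infinite}]>0$ for some $b$. Fix an integer $q$ with $\Lambda^q\ge Q$, and let $B_i$ be the event
of Lemma~\ref{lem:close} for $t=\Lambda^{r_i}$ and $t'=\Lambda^{n_{i+q}}$. By Lemmas~\ref{lem:ends} and~\ref{lem:close},
$\BP[B_i]\ge c\eta^2/V_{n_{i+q}}$ for all large $i$. So $\sum_i\BP[B_i]=\infty$ by \eqref{eq:diverge}.

On the other hand, for $j>i+q$ we have $K\Lambda^{-r_j}\le\Lambda^{1-r_j}\le\Lambda^{-n_{i+q}}$. Thus $B_i$ and $B_j$ place the smallest
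frequency on $\Gamma_b$ in disjoint intervals. It follows that $\sum_i\BP[B_i]\le q+1$, a contradiction. Hence every $\Gamma_b$ is a.s.\
finite.
\end{proof}

\begin{remark*}
The claim about $\sigma$ in Theorem~\ref{thm:main}(ii) cannot hold for all orders of the frequencies. Let $\tau$ be any permutation of
$\BN$, and let $p_{\tau(k)}$ be proportional to $2^{-k^2}$. Then $V$ is bounded. But $\sum_k\BP[T_{\tau(k+1)}<T_{\tau(k)}]<\infty$, so
a.s.\ $\sigma(k)=\tau(k)$ for all large $k$, and $\sigma$ has as many infinite cycles as $\tau$.
\end{remark*}

\section{Ties at the maximum and the $\GEM$ distribution}\label{sec:ties}

Let $L_n$ be the number of terms among $X_1,\dots,X_n$ which are equal to their maximum. The result of Qi quoted in the introduction,
which was later refined by Eisenberg, reads as follows.

\begin{lemma}[\cite{Eisenberg,Qi}]\label{lem:Qi}
For an independent sample from a distribution $p$ on $\BN$ with all $p_i>0$, we have $L_n\to1$ a.s.\ if and only if\/
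$\sum_jh_j^2<\infty$, where $h_j$ is given by \eqref{eq:hazard}.
\end{lemma}

We compare this condition with \eqref{eq:test}. Recall that $\mu(u)$ is the sum of the frequencies not exceeding $u$.

\begin{thm}\label{thm:ties}
Let all $p_i$ be positive. If $L_n\to1$ a.s., with the frequencies listed in any order, then \eqref{eq:test} holds, and so $\sigma$ has
infinitely many infinite cycles a.s. Conversely, suppose that \eqref{eq:test} holds and
\begin{equation}\label{eq:doubling}
\sup_{u>0}\frac{\mu(2u)}{\mu(u)}<\infty .
\end{equation}
Then $L_n\to1$ a.s.\ if the frequencies are listed in non-increasing order, and also if they are listed in a random size-biased order.
\end{thm}

\begin{proof}
Let $R_j=\sum_{i\ge j}p_i$, and define $\ell(r)=p_j$ for $R_{j+1}<r\le R_j$. The set $\{r\in(0,1]:\ell(r)>u\}$ has Lebesgue measure
$1-\mu(u)$. Since $r^{-2}$ decreases,
\begin{equation}\label{eq:rearr}
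\sum_j\frac{h_j^2}{1-h_j}=\int_0^1\frac{\ell(r)}{r^2}\,dr=\int_0^1\!\!\int_0^1\mathbf 1_{\{\ell(r)>u\}}\frac{dr}{r^2}\,du
\ge\int_0^1\Bigl(\frac1{\mu(u)}-1\Bigr)du,
\end{equation}
with equality if $p$ is non-increasing. Also $m(t)\ge\mu(1/t)/\re$, so
\[
J(1)=\int_0^1\frac{du}{m(1/u)}\le\re\int_0^1\frac{du}{\mu(u)}\,.
\]
The first claim now follows from Lemma~\ref{lem:Qi} and Theorem~\ref{thm:main}(i).

For the converse let $C$ denote constants depending on $p$. Under \eqref{eq:doubling},
\[
m(t)\le\mu(1/t)+\sum_{j\ge0}\exp(-2^j)\,\mu(2^{j+1}/t)\le C\mu(1/t).
\]
So \eqref{eq:test} implies $\int_0^1du/\mu(u)<\infty$. For the non-increasing order the claim follows from the equality in
\eqref{eq:rearr}.

In the size-biased order the hazard rates are the numbers $p_i/R(T_i)$, where $R(t)=\sum_jp_j\mathbf 1_{\{T_j\ge t\}}$. Let $t$ run
through the powers $2,4,8,\dots$, and note that $\sum_t1/(t\mu(1/t))<\infty$. The part of $R(t)$ coming from the frequencies
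$p_j\le1/t$ has mean at least $\mu(1/t)/\re$, and its variance is at most $1/t$ times its mean. By Chebyshev's inequality and the
Borel--Cantelli lemma, a.s.\ $R(t)\ge\mu(1/t)/(2\re)$ for all large $t$ in our sequence. Moreover,
\[
\BE\sum_i\frac{p_i^2\,\mathbf 1_{\{t/2<T_i\le t\}}}{\mu(1/t)^2}\le\frac{4\,m(t/4)}{t\,\mu(1/t)^2}\le\frac{C}{t\,\mu(1/t)}\,,
\]
which is summable. Since $R$ is non-increasing, $\sum_ip_i^2/R(T_i)^2<\infty$ a.s. It remains to apply Lemma~\ref{lem:Qi} conditionally
on the order.
\end{proof}

Recall that $\GEM(\alpha,\theta)$, for $0\le\alpha<1$ and $\theta>-\alpha$, is the random distribution on $\BN$ whose hazard rates
$H_1,H_2,\dots$ are independent, with $H_j$ distributed as $\dbeta(1-\alpha,\theta+j\alpha)$. Its frequencies are distributed as their
own size-biased rearrangement \cite[Th.~3.2]{CSP}. So for this random $p$ the permutations $\sigma$ and $\Pi$ have the same unconditional
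distribution. The case $\alpha=0$ of the next result is due to Pitman and Tang \cite{PT}.

\begin{corollary}
Let $p$ have the $\GEM(\alpha,\theta)$ distribution, and given $p$ let $\sigma$ be the size-biased permutation it generates. If
$\alpha>0$, then $\sigma$ has infinitely many infinite cycles a.s. If $\alpha=0$, then all its cycles are a.s.\ finite.
\end{corollary}

\begin{proof}
For $\alpha>0$ we have $\BE H_j^2=O(j^{-2})$, so $\sum_jH_j^2<\infty$ a.s., as observed in \cite{PY}. Lemma~\ref{lem:Qi} and
Theorem~\ref{thm:ties} then apply conditionally on $p$. For $\alpha=0$ a size-biased pick from the frequencies is distributed as $H_1$,
so $\BE V(t)=t\,\BE\re^{-tH_1}\to\theta$. By Fatou's lemma $\liminf_{t\to\infty}V(t)<\infty$ a.s. Hence $J(1)=\infty$ a.s.\ by
\eqref{eq:sumint}, and Theorem~\ref{thm:main}(ii) applies to $\Pi$.
\end{proof}

The transition itself lies between the exponential and the power decay of frequencies seen in these two cases.

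\begin{corollary}
Let $p_k$ be proportional to $\exp(-k^\beta)$, where $0<\beta<1$. If $\beta<1/2$, then $\sigma$ and $\Pi$ have infinitely many infinite
cycles a.s. If $\beta\ge1/2$, then all their cycles are a.s.\ finite.
\end{corollary}

\begin{proof}
Comparison with an integral gives $\sum_{i\ge k}p_i\sim k^{1-\beta}p_k/\beta$. Since $p_{k+1}/p_k\to1$, it follows that
$\mu(u)\sim\beta^{-1}u\,(\log(1/u))^{1/\beta-1}$ as $u\to0$. So \eqref{eq:doubling} holds, and by the proof of Theorem~\ref{thm:ties}
condition \eqref{eq:test} is equivalent to $\int_0^1du/\mu(u)<\infty$. This is the case exactly when $1/\beta-1>1$.
\end{proof}

\begin{remark*}
Without \eqref{eq:doubling} infinite cycles do not imply that the maximum is eventually unique. For each $j\ge1$ take $2^j$ species of
frequency $w_j$, where $w_{j+1}=j2^{-j-1}w_j$ and $w_1$ makes the total equal to $1$, and list them in non-increasing order. The
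$(j+1)$-th group has total frequency $jw_j$, which is at most half that of the $j$-th group. So $\mu(u)\le2jw_j$ for $u<w_j$, and
$\int_{w_{j+1}}^{w_j}du/\mu(u)\ge1/(4j)$. By \eqref{eq:rearr} the hazard rates are not square summable. On the other hand,
$m(t)\ge2^jw_j\re^{-j/2}$ for $t\le j/(2w_j)$, and $m(t)\ge jw_j/\re$ for $t\le1/w_{j+1}$. Hence for $j\ge2$
\[
\int_{1/w_j}^{1/w_{j+1}}\frac{dt}{t^2m(t)}\le\Bigl(\frac{\sqrt\re}{2}\Bigr)^j+\frac{2\re}{j^2}\,,
\]
and \eqref{eq:test} holds. Thus the integral in Theorem~\ref{thm:main} cannot be replaced by the series $\sum_jh_j^2$.
\end{remark*}

\end{document}
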